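\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{assm}{Assumption}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{thme}{Theorem}
\newenvironment{pf}{\par\noindent{\it Proof.}}{\hfill$\square$\par}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathbf G}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\bD}{\overline D}

\begin{document}

\title{Delay-Adaptive Boundary Control of Coupled Hyperbolic PDE-ODE Systems With Unknown Time-Varying Sensor Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a known system of $n+m$ coupled linear hyperbolic PDEs with distinct speeds and a controllable and observable ODE at the unactuated boundary. Each actuator has an unknown constant delay, and each boundary sensor has an unknown time-varying delay. Only an upper bound on the delays is known, the actuator states are not measured, and the measurements carry no time stamps. The reflections may be arbitrarily strong, provided that those at the unactuated boundary connect all actuators and sensors. We construct one output feedback that, without noise, brings the plant and actuator states to zero in a fixed time. No bound on the delay rates is needed: every $C^1$ sensor delay whose derivative differs from one almost everywhere is admitted. The loop delays are read from the echo of a probe. They are identified exactly even under noise that is locally in $L^p$ for some $p>2$. The state then obeys a bound that is linear in the noise, with an arbitrarily small offset that is absent when the delay rates stay below a constant less than one. For $2\times2$ plants with known rate bounds and bounded noise, a bounded probe suffices. For $2\times2$ plants with round-trip gain at least one, we prove two limits under arbitrarily small variations of the sensor delay. No linear or Lipschitz controller is uniformly stabilizing, and no causal controller gives input-to-state stability for all square-integrable noise.
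\end{abstract}

\section{Introduction}
\subsection{Boundary control of hyperbolic PDEs and delay robustness}
Backstepping stabilizes $2\times2$ hyperbolic systems \cite{Coron}, systems with any number of transport equations \cite{Hu}, and their interconnections with ODEs \cite{DiMeglio}. Boundary feedback for such plants is sensitive to timing. An arbitrarily small delay can destabilize a boundary-damped string \cite{Datko}, and \cite{LRW} explains this effect for linear time-invariant loops in general.

For $2\times2$ systems the relevant quantity is the gain $\rho$ of a wavefront over one round trip. Delay-robust designs exist for $\rho<1$ \cite{Auriol,AuriolODE}; see \cite{Michiels} for recent work on filtered controllers. For $\rho>1$ the plant has infinitely many unstable modes, and linear time-invariant controllers have no delay margin \cite{Auriol}. A wave of high frequency can be cancelled only if its timing is known very accurately.

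\subsection{Compensation of known and unknown delays}
Known delays of any length can be compensated by treating them as transport equations \cite{KS}. This includes constant sensor delays in hyperbolic PDE-ODE systems \cite{WK}. For an unknown constant delay, the adaptive designs for ODEs in \cite{BPK,Bhan} give local results when the actuator state is not measured. A full-state design for first-order hyperbolic integro-differential equations appears in \cite{WQK}.

The closest work is that of Wang and Diagne \cite{WD}. They regulate a $2\times2$ hyperbolic PDE-ODE system with an unknown constant input delay, using the batch least-squares identifier of \cite{KKK}. Their controller measures the plant and actuator states exactly, and their condition on the reflections implies $\rho\le1/\sqrt2$. They leave output feedback open.

Their application moves the transmission delay of the sensor signal into the input channel. This is legitimate for a constant delay, but transmission delays usually vary. Existing guarantees for unknown varying delays typically require small variations and finitely many unstable modes \cite{BK,LPS}, or an undelayed damping term that dominates the delayed one \cite{NVF}. We ask whether a plant with infinitely many unstable modes can be stabilized when the age of every measurement is an unknown function of time.

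\subsection{Contributions}
Table \ref{tab} compares our setting with the closest ones. To our knowledge, the following results are new.
\begin{itemize}
\item Under Assumptions \ref{a1}--\ref{a3}, one boundary output feedback regulates a known $n+m$ PDE-ODE system in a fixed time, despite $m$ unknown constant actuator delays and $n$ unknown time-varying sensor delays (Theorem \ref{t1}). There is no smallness condition on the reflections, the delays or the delay rates. The loop delays are identified exactly under $L^p_{\rm loc}$ noise, for any $p>2$.
\item For $2\times2$ plants with known rate bounds, a probe of bounded amplitude gives fixed-time regulation and a linear gain from bounded noise (Theorem \ref{t2}).
\item For $2\times2$ plants with $\rho\ge1$, no linear time-varying or Lipschitz controller is uniformly stabilizing under small variations of the sensor delay. Moreover, no causal controller gives input-to-state stability for all $L^2$ noise, so the condition $p>2$ is sharp (Theorem \ref{t3}).
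\end{itemize}

The controller first listens to the plant. It then sends a probe that nothing it has heard can imitate, and the echo of this probe serves as a time stamp. Searching a sensor stream for a signal injected at the actuator is the principle of dynamic watermarking \cite{SK}. Indexing a stream to undo timing errors is the principle of synchronization strings \cite{HS}. Here the sensor cannot attach an index, and the echo is superposed on an arbitrary unknown $L^2$ signal. The facts about the delay-free plant in Section \ref{s3} use classical methods \cite{Russell,Li,NRL}.

\begin{table}
\centering
\caption{Unknown delays in $2\times2$ hyperbolic systems}\label{tab}
\begin{tabular}{|l|p{2.35cm}|p{1.75cm}|c|}
\hline
 & Unknown delay & Measurement & Gain $\rho$\\ \hline
\cite{Auriol,AuriolODE} & small, constant & plant state & $<1$\\ \hline
\cite{WD} & long, constant & plant and actuator states & $\le1/\sqrt2$\\ \hline
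Here & long; constant at the actuator, varying at the sensor & one boundary trace & any\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{s2} states the problem. Section \ref{s3} treats the plant without delays, and Section \ref{s4} defines the adaptive controller. The three theorems are proved in Section \ref{s5}. Section \ref{s6} applies them to a deep-sea construction vessel, and Section \ref{s7} concludes.

\subsection{Notation}
\begin{itemize}
\item $\one_S$ is the indicator of a set $S$, and $\meas S$ is its Lebesgue measure.
\item A map $\theta$ is $K$-bi-Lipschitz if $|s-t|/K\le|\theta(s)-\theta(t)|\le K|s-t|$ for all $s,t$ in its domain.
\item The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the plant coefficients and the length of the time interval considered.
\end{itemize}

\section{Problem Formulation}\label{s2}
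For $x\in(0,1)$ and $t>0$, the plant is
\begin{align}
\dot X(t)&=AX(t)+Bw(0,t),\label{p1}\\
z_t&=-\Lambda^+z_x+\Sigma^{++}(x)z+\Sigma^{+-}(x)w,\label{p2}\\
w_t&=\Lambda^-w_x+\Sigma^{-+}(x)z+\Sigma^{--}(x)w,\label{p3}\\
z(0,t)&=CX(t)+Qw(0,t),\label{p4}\\
w(1,t)&=Rz(1,t)+V(t).\label{p5}
\end{align}
Here $z\in\mathbb R^n$, $w\in\mathbb R^m$ and $X\in\mathbb R^{n_X}$. Each of $\Lambda^+={\rm diag}(\lambda_i)$ and $\Lambda^-={\rm diag}(\mu_k)$ has positive, pairwise distinct diagonal entries. The matrices $\Sigma^{\pm\pm}$ are continuous. All coefficients are known. The state $\zeta=(z,w,X)$ lies in $H=L^2((0,1);\mathbb R^{n+m})\times\mathbb R^{n_X}$, and we write $Y(t)=z(1,t)$.

The controller sends $U$ and receives $y$, where
\begin{align}
V_k(t)&=U_k(t-D_k)+e_k(t),\label{act}\\
y_i(t)&=(Y_i+\eta_i)(\varphi_i(t)),\qquad\varphi_i(t)=t-d_i(t).\label{sen}
\end{align}
The delays $D_k$ and $d_i(\cdot)$, the disturbance $e$ and the sensor noise $\eta$ are unknown. The initial data are $\zeta(0)\in H$ and an input history in $L^2(-\bD,0)$.

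\begin{assm}\label{a1}
$(A,B)$ is controllable and $(A,C)$ is observable.
\end{assm}
\begin{assm}\label{a2}
The bipartite graph that joins sensor $i$ to actuator $k$ whenever $Q_{ik}\ne0$ is connected.
\end{assm}
\begin{assm}\label{a3}
All $D_k$ and $d_i(t)$ lie in $[0,\bD]$, where $\bD>0$ is known. Each $\varphi_i$ is locally Lipschitz. Almost every $t$ is \emph{regular} for $\varphi_i$, meaning that $\varphi_i$ is bi-Lipschitz on a neighborhood of $t$.
\end{assm}

The plant of \cite{WD} is the case $n=m=1$ with constant coefficients, after scaling $U$. Assumption \ref{a2} then reads $Q\ne0$, which is also assumed there. Observability of $(A,C)$ replaces their measurement of $X$.

Under Assumption \ref{a3}, images and preimages of null sets under $\varphi_i$ are null. In particular, \eqref{sen} is defined almost everywhere. The regularity condition holds for every Lipschitz delay with $\dot d_i\le r<1$. It also holds for every $C^1$ delay with $\dot d_i\ne1$ almost everywhere, so measurements may overtake one another. Among $C^1$ delays nothing more can be admitted: by Sard's theorem, $\varphi_i$ maps $\{\dot d_i=1\}$ to a null set, on which an $L^2$ trace has no values.

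We measure the state and the perturbations by
\begin{align*}
\Omega(t)&=\|\zeta(t)\|+\|U\|_{L^2(t-\bD,t)},\\
\nu(t_1,t_2)&=\|\eta\|_{L^2(t_1,t_2)}+\|e\|_{L^2(t_1,t_2)}.
\end{align*}
The goal is to drive $\Omega$ to zero using $y$ alone.

\section{Nominal Control Design}\label{s3}
In this section $V$ is a free input and $Y$ is measured. Solutions are defined by the integral equations along characteristics. The usual contraction argument (see \cite{Russell,BC}) gives a unique solution $\zeta\in C([0,t_*];H)$, with
\begin{multline}
\sup_{t\le t_*}\|\zeta(t)\|+\sup_x\|(z,w)(x,\cdot)\|_{L^2(0,t_*)}\\
\le c\big(\|\zeta(0)\|+\|V\|_{L^2(0,t_*)}\big).\label{wp}
\end{multline}
Let $\tau$ be the largest of the transit times $1/\lambda_i$ and $1/\mu_k$. Since no speed vanishes, \eqref{p2}--\eqref{p3} can also be solved \emph{sideways}, with $x$ as the evolution variable \cite{Russell,Li}. Arbitrary $L^2$ data $(z,w)(x_0,\cdot)$ on $(t_1,t_2)$ determine $(z,w)(x,\cdot)$ on $(t_1+\tau,t_2-\tau)$. This dependence is linear and bounded in $L^2$, uniformly in $x$.

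\subsection{First step: reconstruction of the state}
\begin{lema}[Observer]\label{lobs}
There is a bounded linear operator $\mathcal O$ on $L^2((0,3\tau);\mathbb R^{n+m})$ such that every solution satisfies $\zeta(3\tau)=\mathcal O(Y,V)$.
\end{lema}
\begin{pf}
Let $b=\|(Y,V)\|_{L^2(0,3\tau)}$. By \eqref{p5} and the sideways estimate from $x=1$, we have $\|(z,w)(x,\cdot)\|_{L^2(\tau,2\tau)}\le cb$ for all $x$. This bounds the input $w(0,\cdot)$ and the output $CX=z(0,\cdot)-Qw(0,\cdot)$ of the ODE. Observability gives $|X|\le cb$ on $(\tau,2\tau)$. Hence $\|\zeta(t)\|\le cb$ for some $t\in(\tau,2\tau)$, and \eqref{wp} gives $\|\zeta(3\tau)\|\le cb$. So $(Y,V)\mapsto\zeta(3\tau)$ is well defined and bounded on a subspace. Extend it by continuity, and by zero on the orthogonal complement.
\end{pf}

\subsection{Second step: steering to zero}
\begin{lema}[Null control]\label{lnull}
There is a bounded linear operator $\mathcal N:H\to L^2((0,5\tau);\mathbb R^m)$ such that $V=\mathcal N\zeta(0)$ gives $\zeta(5\tau)=0$.
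\end{lema}
\begin{pf}
Take the solution with $V=0$ on $[0,3\tau]$. Continue its trace $w(0,\cdot)$ on $(3\tau,4\tau)$ by the minimum-energy input that steers \eqref{p1} from $X(3\tau)$ to zero, and by zero afterwards. Continue $X$ by \eqref{p1} and $z(0,\cdot)$ by \eqref{p4}. The sideways solution from $x=0$ is defined for $t>\tau$. It agrees with the first solution for $\tau<t<2\tau$ and vanishes for $t>5\tau$. Glue the two solutions and read $V$ from \eqref{p5}. Each operation is linear and bounded.
\end{pf}

\subsection{Third step: propagation of wavefronts}
A wavefront that leaves actuator $k$ and is reflected once reaches sensor $i$ with delay and gain
\begin{align*}
\sigma_{ik}&=1/\lambda_i+1/\mu_k,\\
\kappa_{ik}&=Q_{ik}\exp\int_0^1\Big(\frac{\Sigma^{++}_{ii}(x)}{\lambda_i}+\frac{\Sigma^{--}_{kk}(x)}{\mu_k}\Big)dx.
\end{align*}
Define $(\G v)_i(t)=\sum_k\kappa_{ik}v_k(t-\sigma_{ik})$. The \emph{uncoupled plant} is obtained by deleting $C$ and all off-diagonal in-domain couplings. Let $Y^\circ$ be its output for the same initial state and input. The method of characteristics gives $Y^\circ=\G(RY^\circ+V)$ for $t\ge2\tau$.

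\begin{lema}[Effect of the couplings]\label{lwave}
The map $(\zeta(0),V)\mapsto Y-Y^\circ$ is bounded from $H\times L^2(0,t_*)$ into $L^\infty(0,t_*)$, and compact into $L^2(0,t_*)$.
\end{lema}

This is a trace version of the compactness principle of \cite{NRL}, and it is proved in the Appendix. It follows that
\begin{equation}
Y=\G(RY+V)+f,\qquad t\ge2\tau,\label{diff}
\end{equation}
where $(\zeta(0),V)\mapsto f$ has the same two properties. Fix $t_0\ge2\tau$ and put $Y^-=Y\one_{[t_0-2\tau,t_0)}$. Iterating \eqref{diff} gives, for $t\ge t_0$,
\begin{equation}
Y=\sum_{l\ge0}(\G R)^l\Big[\one_{[t_0,\infty)}\big(\G(RY^-+V)+f\big)\Big].\label{echo}
\end{equation}
The sum is finite on bounded intervals.

\section{Delay-Adaptive Controller}\label{s4}
Set $L=2\bD+5\tau$ and $T=8L$, and choose any $\varepsilon>0$. The controller repeats the same procedure with period $T$, so we describe the period $[0,T)$. It listens on $[0,3L)$, probes on $[3L,6L)$, steers on $[6L,7L)$ and rests on $[7L,8L)$. The input is zero while it listens or rests.

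\subsection{Probing mechanism}
At time $3L$ compute
\begin{equation}
a=\varepsilon\min\{1,\|y\|_{L^2(L,3L)}\},\label{amp}
\end{equation}
where the norm may be infinite. If $a=0$, keep $U=0$ for the whole period.

Otherwise, list as $F_1,F_2,\dots$ those functions $y_i\one_I$ that are square integrable, where $I\subset(L,3L)$ runs over the intervals with rational endpoints. Fix a sequence $(s_j)_{j\ge1}$ in $(3L,6L)$ whose subsequence $j\equiv k\pmod m$ is dense for every $k$. For $j=1,2,\dots$, let $h_j$ be the least integer such that, with $\omega_j=(2^{-j}a/h_j)^2$,
\begin{gather}
h_j\ge2^{j^2},\qquad h_j\ge j^2\sum_{l<j}h_l,\qquad s_j+\omega_j<6L,\label{h1}\\
\meas\{|F_l|>h_j/j^2\}\le\omega_j/j^2\quad\text{for all }l\le j.\label{h2}
\end{gather}
Such an integer exists because $h^2\meas\{|F|>h\}\to0$ as $h\to\infty$ for every $F\in L^2$. On $[3L,6L)$ apply $U=P$, where
\begin{equation}
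P_k=\sum_{j\equiv k\ ({\rm mod}\ m)}h_j\one_{[s_j,s_j+\omega_j]}.\label{probe}
\end{equation}
We call the $j$th term \emph{pulse $j$}. Its $L^2$ norm is $2^{-j}a$, so $\|P\|_{L^2}\le a$.

\subsection{Identifier for the unknown delays}
For $t\in(4L,6L)$ and small $b>0$, say that sensor $i$ \emph{hears} pulse $j$ at $(t,b)$ if
\begin{equation}
\meas\{t':|t'-t|<b,\ |y_i(t')|>h_j/j\}\ge\omega_j/j.\label{hear}
\end{equation}
Let $\Theta_{ik}(t,b)$ be the upper limit of $s_j$ as $j\to\infty$ through the indices $j\equiv k\pmod m$ that are heard. For each pair with $Q_{ik}\ne0$, estimate the loop delay $d_i(t)+D_k$ by
\begin{equation}
\hat\Delta_{ik}(t)=t-\sigma_{ik}-\lim_{b\to0}\Theta_{ik}(t,b).\label{ident}
\end{equation}
Replace $\hat\Delta_{ik}$ by the continuous function on $[4L,6L]$ that equals it almost everywhere. By Assumption \ref{a2}, the equations
\[
\delta_1=0,\qquad\delta_k-\delta_{k'}=\hat\Delta_{ik}-\hat\Delta_{ik'}\quad(Q_{ik}Q_{ik'}\ne0)
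\]
determine constants $\delta_k$. Put $\hat\varphi_i(t)=t-\hat\Delta_{ik}(t)+\delta_k$ for any $k$ with $Q_{ik}\neq0$.

\subsection{Control law}
For $s\in[4L,4L+3\tau]$, let $\psi_i(s)$ be the first $t\ge4L$ with $\hat\varphi_i(t)=s$. Define
\[
\hat Y_i(s)=y_i(\psi_i(s)),\qquad\hat V_k=P_k(\cdot-\delta_k).
\]
Apply $\mathcal O$ to $(\hat Y,\hat V)$ on $(4L,4L+3\tau)$. Starting from the resulting state, solve \eqref{p1}--\eqref{p5} with input $\hat V$ from time $4L+3\tau$ to time $t_c=6L+\bD$. Call the final state $\hat\xi$. On $[6L,7L)$ apply
\begin{equation}
U_k(t)=(\mathcal N\hat\xi)_k(t+\delta_k-t_c),\label{law}
\end{equation}
with $\mathcal N\hat\xi$ extended by zero.

If one of these operations is undefined, set $U=0$ for the rest of the period. We show below that this does not occur under the hypotheses of Theorem \ref{t1}. The input in each phase is an $L^2$ function computed from earlier data. Hence the closed loop has a unique solution for all $t\ge0$.

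\section{Main Results}\label{s5}
\subsection{Exact identification and fixed-time regulation}
In the next two lemmas, Assumptions \ref{a1}--\ref{a3} hold, $a>0$, and $\eta,e\in L^p_{\rm loc}$ for some $p>2$. Call a scalar function $F$ \emph{faint at $s$} if $s$ has a neighborhood $O$ such that, for every $\gamma>0$,
\[
\meas\{s'\in O:|F(s')|>\gamma h_j/j\}=o(\omega_j/j),\quad j\to\infty.
\]
The functions that are faint at $s$ form a vector space, which is stable under multiplication by bounded functions. If $\theta$ is bi-Lipschitz near $t$, then $F$ is faint at $\theta(t)$ if and only if $F\circ\theta$ is faint at $t$.

\begin{lema}[The background is faint]\label{lfaint}
Every function in $L^p_{\rm loc}$, $p>2$, is faint everywhere. Each $Y_i$ is faint at almost every point of $(L,2L)$.
\end{lema}
\begin{pf}
We may take $p<\infty$. By Chebyshev's inequality the measure in question is $O((j/h_j)^p)$. Its ratio to $\omega_j/j$ is $O(4^jj^{p+1}h_j^{2-p})$, which tends to zero because $h_j\ge2^{j^2}$.

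By continuity, $\varphi_i([L,3L])\supset[L,2L]$. The points that are not regular have a null image. So almost every $s\in(L,2L)$ equals $\varphi_i(t)$ for a regular $t\in(L,3L)$. Since $Y_i+\eta_i\in L^2_{\rm loc}$, the function $y_i$ is square integrable near $t$, and it coincides there with some $F_l$. By \eqref{h2}, $F_l$ is faint everywhere. Thus $Y_i+\eta_i$ is faint at $s$, and so is $Y_i$.
\end{pf}

\begin{lema}[Exact identification]\label{lid}
If $Q_{ik}\ne0$, then \eqref{ident} gives $\hat\Delta_{ik}(t)=d_i(t)+D_k$ for almost every $t\in(4L,6L)$.
\end{lema}
\begin{pf}
\emph{Step 1: the echo.} On $[2L-2\tau,6L]$ we have $V_k=P_k(\cdot-D_k)+e_k$ for all $k$. Formula \eqref{echo} with $t_0=2L$ therefore gives, on $(2L,6L)$,
\begin{equation}
Y_i+\eta_i=F+\sum_{k'}\sum_{\sigma\in S_{k'}}g_{k'\sigma}P_{k'}(\cdot-D_{k'}-\sigma),\label{dec}
\end{equation}
with finite sets $S_{k'}$ and constants $g_{k'\sigma}$. The function $F$ is a finite linear combination of translates and truncations of components of $Y^-$, $e$, $f$ and $\eta$. By Lemma \ref{lfaint}, it is faint almost everywhere.

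For $l\ge1$, every delay in the $(i,k)$ entry of $(\G R)^l\G$ exceeds $\sigma_{ik}$. Hence $\min S_k=\sigma_{ik}$, and the corresponding coefficient is $\kappa_{ik}\ne0$.

Almost every $t\in(4L,6L)$ is regular and such that $F$ is faint at $\varphi_i(t)$. Fix such a $t$, with the corresponding neighborhood $O\subset(2L,6L)$ of $\varphi_i(t)$. Put
\[
\vartheta=\varphi_i(t)-D_k-\sigma_{ik}\in(3L,6L).
\]
There is a $K$ such that, for all small $b$, the map $\varphi_i$ is $K$-bi-Lipschitz on $I=(t-b,t+b)$ and $\varphi_i(I)\subset O$.

\emph{Step 2: isolating one pulse.} For $j\equiv k\pmod m$, let $Z_j$ be the right side of \eqref{dec} with all copies of pulse $j$ removed. By \eqref{h1}, the pulses $l<j$ contribute $O(h_j/j^2)$ at every point. Also $\omega_l\le\omega_{l-1}/(4l^4)$, so the copies of the pulses $l>j$ occupy a set of measure $O(\omega_j/j^4)$. Since $F$ is faint,
\begin{equation}
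\meas\{s\in O:|Z_j(s)|>h_j/j\}=o(\omega_j/j).\label{rest}
\end{equation}

\emph{Step 3: which pulses are heard.} Suppose $s_j>\vartheta+Kb$. Then every copy of pulse $j$ lies to the right of $\varphi_i(I)$, so $y_i=Z_j\circ\varphi_i$ on $I$. By \eqref{rest}, condition \eqref{hear} fails if $j$ is large.

Suppose instead $\vartheta<s_j<\vartheta+b/(2K)$, which holds for infinitely many $j\equiv k$. For large $j$, the first copy of pulse $j$ lies in $\varphi_i(I)$ and is disjoint from the other copies. Its height has modulus $|\kappa_{ik}|h_j>2h_j/j$. By \eqref{rest}, the measure in \eqref{hear} is at least $(1-o(1))\omega_j/K$, so the pulse is heard.

Thus $\vartheta\le\Theta_{ik}(t,b)\le\vartheta+Kb$. Letting $b\to0$ proves the claim.
\end{pf}

\begin{thme}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\eta,e\in L^p_{\rm loc}([0,\infty))$ for some $p>2$. Put
\[
E(t)=\Omega(0)\one_{[0,T)}(t)+\nu(\max\{0,t-2T\},t).
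\]
There is an $M$, depending only on the plant coefficients and $\bD$, such that the controller of Section \ref{s4} has the following properties for all initial data.
\begin{enumerate}
\item In every period in which it probes, it finds exactly all $D_k-D_1$, and all $d_i+D_k$ on the part $[4L,6L]$ of that period.
\item If $\eta=0$ and $e=0$, then $\Omega(t)=0$ for all $t\ge T$.
\item $\Omega(t)\le M(E(t)+\varepsilon)$ for all $t\ge0$.
\item If $\dot d_i\le r<1$ almost everywhere for all $i$, then
\begin{equation}
\Omega(t)\le M\Big(1+\frac{\varepsilon}{\sqrt{1-r}}\Big)E(t),\qquad t\ge0.\label{iss}
\end{equation}
\end{enumerate}
The controller does not use $p$, $r$, or the size of $\eta$ and $e$.
\end{thme}
\begin{pf}
The hypotheses are invariant under forward time shifts, so we first treat the period $[0,T]$.

Let $a>0$. Lemma \ref{lid} and Assumption \ref{a2} give $\delta_k=D_k-D_1$ and $\hat\varphi_i=\varphi_i-D_1$. This proves 1).

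Since $\hat\varphi_i(4L)\le4L$ and $\hat\varphi_i(6L)\ge5L$, the function $\psi_i$ is well defined and increasing. Since $\varphi_i$ maps null sets to null sets, changing $y_i$ on a null set changes $\hat Y_i$ only on a null set. Hence
\[
\hat Y(s)=(Y+\eta)(s+D_1)\quad\text{a.e. on }(4L,4L+3\tau).
\]

The shifted state $\xi(s)=\zeta(s+D_1)$ solves \eqref{p1}--\eqref{p5}, with output $Y(s+D_1)$ and inputs $U_k(s-\delta_k)+e_k(s+D_1)$. As $|\delta_k|\le\bD$, the whole of \eqref{law} is supported in $[6L,7L]$, and $\hat V$ vanishes after $t_c$. Up to the disturbance, the input of $\xi$ is therefore $\hat V$ on $[4L,t_c]$ and $(\mathcal N\hat\xi)(\cdot-t_c)$ on $[t_c,T-D_1]$.

Lemma \ref{lobs} and \eqref{wp} give $\|\hat\xi-\xi(t_c)\|\le c\nu(0,T)$. Lemma \ref{lnull} and \eqref{wp} then give $\|\zeta(T)\|\le c\nu(0,T)$. Since $U=0$ on $[7L,T]$,
\begin{equation}
\Omega(T)\le c\,\nu(0,T).\label{end}
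\end{equation}

If $a=0$, then $y=0$ on $(L,3L)$, so $Y=-\eta$ almost everywhere on $(L,2L)$. Also $V=e$ on $(L,T)$. Lemma \ref{lobs} and \eqref{wp} give \eqref{end} again.

Inside the period, \eqref{wp} gives $\|\hat\xi\|\le c(\Omega(0)+\nu(0,6L)+a)$. Hence, for $t\le T$,
\begin{equation}
\Omega(t)\le c\big(\Omega(0)+\nu(0,t)+a\one_{[3L,T]}(t)\big).\label{inside}
\end{equation}
For a general $t$, apply \eqref{inside} to the period containing $t$, and \eqref{end} to the preceding period if there is one. Since $a\le\varepsilon$, this proves 3).

If $\dot d_i\le r<1$, a change of variables in \eqref{amp} gives
\[
a\le c\,\varepsilon(1-r)^{-1/2}\big(\Omega(0)+\nu(0,3L)\big),
\]
which proves 4).

Finally, let $\eta=0$ and $e=0$. Then $\Omega(T)=0$ by \eqref{end}. In the next period the listening data vanish, so $a=0$ and $U=0$. Induction proves 2).
\end{pf}

\begin{remark}
Since $\one_{[0,T)}(t)\le e^{\gamma(T-t)}$ for every $\gamma>0$, \eqref{iss} is an exponential input-to-state estimate with any decay rate. The case $n=m=1$, $d_1=0$ answers the output-feedback question of \cite{WD} for observable $(A,C)$, without their condition on the reflections. The delay $D_1$ itself is never identified, because time invariance makes it unnecessary.
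\end{remark}

\subsection{Probing with bounded amplitude}
The probe \eqref{probe} has small energy but unbounded amplitude. We now show that fixed-time regulation does not depend on this feature.

From here on $n=m=1$. We drop the indices and put $\varrho=\kappa R$. The round-trip gain is $\rho=|\varrho|$.

Let $J=[4L,5L]$. Let $\mathcal W_K$ be the set of increasing $K$-bi-Lipschitz maps $\theta:\mathbb R\to\mathbb R$ with $|\theta(s)-s|\le2\bD$. It is closed under inversion and compact for locally uniform convergence. Approximating $G\in L^2(\mathbb R)$ by continuous functions of compact support gives two facts:
\begin{itemize}
\item $(G,\theta)\mapsto G\circ\theta$ is continuous from $L^2(\mathbb R)\times\mathcal W_K$ to $L^2(J)$.
\item $\|G\circ\theta-G\|_{L^2(J)}\to0$ as $\sup_J|\theta-{\rm id}|\to0$, uniformly for $G$ in a compact set.
\end{itemize}
The same holds with $J$ replaced by any bounded interval.

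\begin{lema}[A bounded time stamp]\label{lmark}
Let $\mathcal K\subset L^2(\mathbb R)$ be compact, $K\ge1$ and $a>0$. There is a measurable $P:\mathbb R\to[0,a]$, vanishing outside $J$, with the following property. Suppose that $F,F'\in\mathcal K$, $\theta\in\mathcal W_K$, $0\le\beta\le a/56$, and
\begin{equation}
|P+F-(P+F')\circ\theta|\le\beta\quad\text{a.e. on }J\cup\theta^{-1}(J).\label{match}
\end{equation}
Then $\|F-F'\|_{L^2(J)}\le56(1+2\sqrt L)\beta$.
\end{lema}
\begin{pf}
By scaling, take $a=1$.

\emph{Construction.} We build $P=\sum_{k\ge1}8^{-k}\pi_k$, where each $\pi_k$ takes values in $\{0,1\}$ and vanishes outside $J$. Suppose that $P_{<k}=\sum_{k'<k}8^{-k'}\pi_{k'}$ is defined, and put $\mathcal K_k=P_{<k}+\mathcal K$. Cut $J$ into blocks $J_l=[t_{l-1},t_l]$ of a common length $\ell$. Take $\ell$ so small that
\begin{equation}
\|G\circ\theta-G\|_{L^2(J)}\le8^{-k}\label{mod}
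\end{equation}
whenever $G\in\mathcal K_k$, $\theta\in\mathcal W_K$ and $\sup_J|\theta-{\rm id}|\le(K+1)\ell$.

Define $\pi_k$ block by block from left to right. Let $\pi_k^{<l}$ be the part defined before $J_l$, extended by zero. The functions
\begin{equation}
g=G-(G'+8^{-k}\pi_k^{<l})\circ\theta,\label{gset}
\end{equation}
with $G,G'\in\mathcal K_k$ and $\theta\in\mathcal W_K$, form a compact subset of $L^2(J_l)$. On $J_l$, let $\pi_k$ alternate between $0$ and $1$ on an even number of equal cells. As this number grows, $2\pi_k-1$ tends weakly to zero. So we can choose it such that $|\int_{J_l}(2\pi_k-1)g|\le8^{-k}\ell/6$ for all these $g$. Since $\int_{J_l}(2\pi_k-1)\pi_k=\ell/2$, we obtain
\begin{equation}
\|8^{-k}\pi_k+g\|_{L^\infty(J_l)}\ge8^{-k}/3.\label{sep}
\end{equation}

\emph{Verification.} Assume \eqref{match}, and let $k\ge1$ satisfy $\beta\le8^{-k}/7$. Put $G=P_{<k}+F$ and $G'=P_{<k}+F'$.

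Suppose that $\theta(t_l)\le t_{l-1}$ for some $l$. Then $\pi_k\circ\theta=\pi_k^{<l}\circ\theta$ almost everywhere on $J_l$. The sum of the levels above $k$ takes values in $[0,8^{-k}/7]$. So \eqref{match} gives $|8^{-k}\pi_k+g|\le\frac27 8^{-k}$ on $J_l$, with $g$ as in \eqref{gset}. This contradicts \eqref{sep}. Hence $\theta(t_l)>t_{l-1}$ for all $l$.

Condition \eqref{match} is unchanged when $F$ and $F'$ are exchanged and $\theta$ is inverted. Hence also $\theta(t_{l-1})<t_l$ for all $l$. These two inequalities and the Lipschitz bound give $\sup_J|\theta-{\rm id}|\le(K+1)\ell$.

On $J$ we have $|G-G'\circ\theta|\le\beta+\frac87 8^{-k}\le2\cdot8^{-k}$. Together with \eqref{mod}, this gives
\[
\|F-F'\|_{L^2(J)}=\|G-G'\|_{L^2(J)}\le(1+2\sqrt L)8^{-k}.
\]
If $\beta>0$, the largest admissible $k$ satisfies $8^{-k}<56\beta$. If $\beta=0$, let $k\to\infty$.
\end{pf}

\begin{thme}\label{t2}
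Let $n=m=1$ and let Assumptions \ref{a1}--\ref{a3} hold. Suppose that $1/\Gamma\le1-\dot d\le\Gamma$ almost everywhere, for a known $\Gamma\ge1$. There are a causal output feedback and a constant $M$, depending only on the plant, $\bD$ and $\Gamma$, such that
\[
\Omega(t)\le M\Big(\Omega(0)\one_{[0,T)}(t)+\|(\eta,e)\|_{L^\infty(\max\{0,t-2T\},t)}\Big)
\]
for all initial data, all locally bounded $\eta,e$ and all $t\ge0$. In each period, the amplitude of the probing input is at most $M$ times the $L^2$ norm of the listening data.
\end{thme}
\begin{pf}
Constants may now depend on $\Gamma$. Keep the four phases of Section \ref{s4}, and put $a=\|y\|_{L^2(L,3L)}$. The case $a=0$ is handled as before. For $a>0$, probe with
\[
U=\kappa^{-1}\big(P(\cdot+\sigma)-\varrho P\big),
\]
where $P:\mathbb R\to[0,a]$ vanishes outside $J$ and is chosen in Step 2. This input is supported in $[3L,6L]$, and $\sum_l(\G R)^l\G U=P$.

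\emph{Step 1: explanations.} An \emph{explanation of level at most $v$} consists of
\begin{itemize}
\item functions $\eta',e'$ on $(0,6L)$ bounded by $v$;
\item a solution $\xi'$ of \eqref{p1}--\eqref{p5} on $[0,6L]$, with input $U+e'$ and output $Y'$;
\item a map $\varphi'\in\mathcal W_\Gamma$ with $\varphi'(t)\le t$,
\end{itemize}
such that $y=(Y'+\eta')\circ\varphi'$ on $(L,6L)$. (Primes are labels, not derivatives.)

The true system supplies an explanation. Its state is $\zeta(\cdot+D)$, and its time map is $\varphi-D$, extended with slope one outside $[0,6L]$. Perturbations after time $6L$ affect neither the data nor $\zeta(5L+D)$, so we may set them to zero. The level is then at most $v_0=\|(\eta,e)\|_{L^\infty(0,6L)}$.

\emph{Step 2: the probe.} In any explanation, $Y'=y\circ(\varphi')^{-1}-\eta'$ on $(L,2L)$, and only the listening data enter this formula. Lemma \ref{lobs} gives
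\begin{equation}
\|\xi'(L+3\tau)\|\le c(a+v).\label{apri}
\end{equation}
Let $v\le a$. Apply \eqref{echo} with $t_0=2L$ to the solution started at time $L+3\tau\le2L-2\tau$. On $(2L,6L)$ it gives
\begin{equation}
Y'+\eta'=P+F'+b',\qquad|b'|\le c_0v.\label{split}
\end{equation}
Here $b'$ collects the terms that come from $\eta'$ and $e'$. The function $F'$, extended by zero, collects those that come from $y\circ(\varphi')^{-1}$ and $f$.

The functions $y\circ(\varphi')^{-1}$ on $(L,2L)$ range over a compact subset of $L^2$. By Lemma \ref{lwave}, \eqref{apri} and $|U+e'|\le ca$, the functions $f$ also lie in a compact set. So all the functions $F'$ lie in a compact set $\mathcal K$ that depends on the listening data but not on $P$. Choose $P$ by Lemma \ref{lmark}, with $K=\Gamma^2$.

\emph{Step 3: explanations are close.} We claim that any two explanations of level at most $v$ satisfy
\begin{equation}
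\|\xi'(5L)-\xi''(5L)\|\le cv.\label{close}
\end{equation}
If $v>a\min\{1,1/(112c_0)\}$, this follows from \eqref{apri} and \eqref{wp}.

Otherwise put $\theta=\varphi''\circ(\varphi')^{-1}\in\mathcal W_K$. Both explanations produce $y$, so $Y'+\eta'=(Y''+\eta'')\circ\theta$ on $J\cup\theta^{-1}(J)$. For $s$ in this set, $s$ and $\theta(s)$ lie in $(3L,6L)$. Thus \eqref{split} gives \eqref{match} for $F'$ and $F''$, with $\beta=2c_0v\le a/56$. Lemma \ref{lmark} yields $\|Y'-Y''\|_{L^2(J)}\le cv$. Lemma \ref{lobs} and \eqref{wp} give \eqref{close}.

\emph{Step 4: the control.} At time $6L$, take a sequence of explanations whose levels tend to the infimum of all levels. Their states at time $5L$ are bounded. Take a weak limit point as the estimate. By \eqref{close} and weak lower semicontinuity of the norm, it lies within $cv_0$ of $\zeta(5L+D)$.

Propagate the estimate with zero input to time $t_c$, and apply \eqref{law} with $\delta=0$. As in the proof of Theorem \ref{t1}, this gives \eqref{end} and \eqref{inside}, with $L^\infty$ norms of the perturbations in place of $\nu$. Finally $a\le c(\Omega(0)+\nu(0,3L))$, and the estimate follows.
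\end{pf}

\subsection{Limits of output feedback}
Let $n=m=1$, $\rho\ge1$ and $e=0$. Fix $D\in[0,\bD]$, $d_0\in(0,\bD)$ and any $r$ with $0<r\le\frac12\min\{1,d_0,\bD-d_0\}$. The controller may know all three. Let
\[
\mathcal D=\{d\in C^\infty([0,\infty)):|d-d_0|\le r,\ |\dot d|\le r\}.
\]
All signals vanish at negative times. A \emph{causal controller} is any map $y\mapsto U$ on $L^2_{\rm loc}$ such that $U|_{(0,t)}$ depends only on $y|_{(0,t)}$. It is \emph{Lipschitz} if it is Lipschitz on every $L^2(0,t)$. This includes every causal linear controller that is bounded on finite intervals, time-varying or not. Since $d\ge d_0/2$, the closed loop has a unique solution, obtained by the method of steps.

\begin{lema}[Hiding a pulse]\label{lhide}
There is a $c_*>0$, depending only on the plant, with the following property. For every causal controller, every integer $N\ge1$ and all $K,v>0$, there are $\zeta(0)$, $d\in\mathcal D$ and $\eta$ with $\|\zeta(0)\|\le1$ and $\|\eta\|_{L^2(0,\infty)}\le v$ such that
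\[
\|U\|_{L^2(0,N\sigma)}\ge K\quad\text{or}\quad\|\zeta(N\sigma)\|\ge c_*\rho^N.
\]
\end{lema}
\begin{pf}
Modify the controller so that it switches off when $\|U\|_{L^2(0,t)}$ reaches $K$. The two controllers agree until then, so it suffices to treat the modified one.

\emph{Step 1: initial states.} Let $g=\gamma\omega^{-1/2}\one_{[0,\omega]}$. For $[\vartheta,\vartheta+\omega]\subset(0,1/\lambda)$, let $\zeta_\vartheta=(z,0,0)$, where $z$ is the profile that the uncoupled plant carries directly to the sensor as $g(t-\vartheta)$. Fix $\gamma>0$, depending only on the plant, so that $\|\zeta_\vartheta\|\le1$. With $V=0$, the output of the actual plant is
\begin{equation}
\sum_{k\ge0}\varrho^kg(t-\vartheta-k\sigma)+f_\vartheta(t).\label{free}
\end{equation}
As $\omega\to0$, the states $\zeta_\vartheta$ tend weakly to zero, however $\vartheta$ varies. By Lemma \ref{lwave}, $f_\vartheta\to0$ in $L^2(0,(N+1)\sigma)$, uniformly in $\vartheta$.

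\emph{Step 2: one measurement record.} Let $Y^f$ be the output caused by $U$ from the zero state. By \eqref{wp}, $\|Y^f\|_{L^2(0,N\sigma)}\le c_NK$. Choose an integer $q$ with $c_NK/\sqrt q\le v/2$. Fix a closed interval $I_0\subset(0,1/\lambda)$ of positive length less than $\min\{1,d_0\}$.

For $k=0,\dots,N-1$, cut $I_k$ into $q$ equal cells. Let $W_k$ be a cell that minimizes $\|Y^f\|_{L^2(k\sigma+W_k)}$. Denote its center by $m_k$ and its length by $\ell_k$, and put
\[
I_{k+1}=[m_k-r\ell_k/5,\ m_k+r\ell_k/5].
\]
All these lengths are known in advance. So we can first fix $\omega<\min\{\ell_{N-1}/4,\meas I_N\}$ so small that $\|f_\vartheta\|_{L^2(0,(N+1)\sigma)}\le\min\{v/2,\gamma/5\}$ for all $\vartheta$.

Let $W=\bigcup_{k<N}(k\sigma+W_k)$. Let $U$ be the response of the controller to the record $y^*$ that vanishes before $d_0$ and satisfies, for $0\le t\le N\sigma$,
\[
y^*(t+d_0)=(1-\one_W(t))Y^f(t)+\sum_{k<N}\varrho^kg(t-m_k-k\sigma).
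\]
This definition is not circular. The function $Y^f$ up to time $t$ depends on the right side only up to time $t-d_0$. Since $\meas I_k<d_0$, the values of $Y^f$ on $k\sigma+I_k$ are fixed before $W_k$ is needed. By the choice of the cells, $\|Y^f\|_{L^2(W)}\le v/2$.

\emph{Step 3: every $\vartheta\in I_N$ produces this record.} Take a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi=1$ on $[-\frac14,\frac14]$ and derivative bounded by $5$. Define $d$ by
\[
\varphi(t+d_0)=t+\sum_{k<N}(\vartheta-m_k)\chi\Big(\frac{t-k\sigma-m_k}{\ell_k}\Big).
\]
Since $|\vartheta-m_k|\le r\ell_k/5$, we have $d\in\mathcal D$. The increasing map $t\mapsto\varphi(t+d_0)$ is the identity off $W$. It translates $k\sigma+m_k+[0,\omega]$ onto $k\sigma+\vartheta+[0,\omega]$.

Take $\zeta(0)=\zeta_\vartheta$. Take $\eta=-\one_WY^f-f_\vartheta$ on $(0,N\sigma)$, and zero afterwards. Then $\|\eta\|_{L^2}\le v$. By \eqref{free}, the input $U$ produces the measurement $y^*$ on $(0,N\sigma)$. By uniqueness, this is the closed-loop solution.

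\emph{Step 4: two distant states.} The two endpoints of $I_N$ give the same $U$, so the difference of their trajectories is a solution with $V=0$. Their pulses are disjoint. By \eqref{free}, the output of the difference has norm at least $\sqrt2\gamma\rho^N-2\gamma/5\ge\gamma\rho^N$ in $L^2(N\sigma,(N+1)\sigma)$. By \eqref{wp} on an interval of length $\sigma$, the two states at time $N\sigma$ differ by at least $\gamma\rho^N/c$. One of them has at least half this norm.
\end{pf}

\begin{thme}\label{t3}
Let $n=m=1$ and $\rho\ge1$. Let $\beta$ be of class $\mathcal{KL}$ and $\alpha$ of class $\mathcal K$.
\begin{enumerate}
\item No causal controller guarantees
\[
\Omega(t)\le\beta(\Omega(0),t)+\alpha(\|\eta\|_{L^2(0,\infty)})
\]
for all $t\ge0$, $\zeta(0)\in H$, $d\in\mathcal D$ and $\eta\in L^2$.
\item Even with $\eta=0$, no Lipschitz causal controller guarantees $\Omega(t)\le\beta(\Omega(0),t)$ for all $t\ge0$, $\zeta(0)\in H$ and $d\in\mathcal D$.
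\end{enumerate}
\end{thme}
\begin{pf}
Choose $N$ with $\beta(1,N\sigma)<c_*/2$.

For 1), choose $v>0$ with $\alpha(v)<c_*/2$. If $\|\zeta(0)\|\le1$ and $\|\eta\|_{L^2}\le v$, the estimate gives $\|\zeta(N\sigma)\|<c_*$. It also bounds $\|U\|_{L^2(0,N\sigma)}$ by a constant. For $K$ larger than this constant, Lemma \ref{lhide} gives a contradiction.

For 2), compare the solutions with and without noise. By \eqref{wp} and the Lipschitz property, a change of $y$ in $L^2(0,t)$ causes at most a proportional change of $U$, $\zeta$ and $Y$ up to time $t$. In turn, $Y+\eta$ up to time $t$ determines $y$ up to time $t+d_0/2$, with an $L^2$ bound that is uniform on $\mathcal D$. After finitely many steps, the noise changes $\Omega$ on $[0,N\sigma]$ by at most a constant times $\|\eta\|_{L^2}$. The estimate in 1) therefore holds on $[0,N\sigma]$ with a linear $\alpha$, and the same contradiction follows.
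\end{pf}

\section{Application to a Deep-Sea Construction Vessel}\label{s6}
In Riemann coordinates, the cable and payload model of \cite{WD} has $n=m=n_X=1$, $Q=R=-1$, $C=2$ and $B\ne0$. Assumptions \ref{a1} and \ref{a2} therefore hold. All in-domain coefficients equal $-d_c/(2\rho_c)$, where $d_c$ is the damping coefficient of the cable and $\rho_c$ is its linear density. Hence $\rho=\exp(-d_c\sigma/(2\rho_c))$.

Suppose that the crane has an unknown constant delay, and that the measurement of the incoming wave $z(1,t)$ is sent over a link with unknown varying latency. Under their respective conditions on the delay, Theorems \ref{t1} and \ref{t2} bring the cable and payload to rest in a fixed time in the absence of noise, for every $d_c\ge0$. For a lossless cable $\rho=1$, which is outside the scope of \cite{WD}. Theorem \ref{t3} shows that no linear controller is uniformly stabilizing in that case, however little the latency varies.

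\section{Conclusion and Future Work}\label{s7}
Under Assumptions \ref{a1}--\ref{a3}, unknown time-varying sensor delays and unknown constant actuator delays do not prevent fixed-time regulation of a hyperbolic PDE-ODE system, even one with infinitely many unstable modes. The echo of a suitably chosen probe replaces time stamps. For $2\times2$ plants with $\rho\ge1$, uniform stabilization requires a controller that is not Lipschitz, and the noise condition $p>2$ cannot be relaxed to $p=2$.

These are existence results. The plant must be known, the probes have unbounded bandwidth, and the identifiers involve limits. We have not optimized $T$ or tested the controllers numerically. It remains to determine the accuracy attainable with finite bandwidth, and to extend Theorem \ref{t2} to several actuators and sensors.

\section*{Appendix: Proof of Lemma \ref{lwave}}
Put $b=\|\zeta(0)\|+\|V\|_{L^2(0,t_*)}$. Each component $u$ of $(z,w)$ solves a scalar equation $u_t+\lambda u_x=h$ with a signed speed $\lambda\ne0$. By \eqref{wp}, its initial data, its inflow data and $h$ have $L^2$ norms at most $cb$.

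Let $S\subset[0,1]\times[0,t_*]$ be a characteristic segment of a different component. The signed speeds are distinct, so the characteristics of $u$ cross $S$ at a fixed nonzero angle. At each point of $S$, write $u$ as its value at the foot of its own characteristic plus the integral of $h$ along that characteristic. Fubini's theorem gives $\int_S|u|\le cb$, uniformly in $S$.

The difference between the actual and the uncoupled solution solves the uncoupled equations with zero initial data and $V=0$. Its sources are $CX$ at $x=0$ and the off-diagonal terms in the domain. Follow the characteristics backwards from $(1,t)$. They branch at each reflection, and the number of reflections is bounded in terms of $t_*$. Thus $Y_i(t)-Y_i^\circ(t)$ is a sum of boundedly many terms with bounded weights. Each term is a value of a component of $CX$, or an integral of one component along a characteristic of another. Each is at most $cb$, which proves the $L^\infty$ bound.

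Finally, let $\mathcal A$ be a bounded operator from a separable Hilbert space into scalar $L^\infty(0,t_*)$, and let $(v_j)$ be an orthonormal basis. Testing $\mathcal A$ on finite rational combinations of the $v_j$ gives $\sum_j|\mathcal Av_j(t)|^2\le\|\mathcal A\|^2$ for almost every $t$. Integration shows that $\mathcal A$ is Hilbert--Schmidt, hence compact, as a map into $L^2(0,t_*)$. Apply this to each component of $Y-Y^\circ$. \hfill$\square$

\end{document}
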